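# Fine-Grained Complexity of Trace Comparisons in Fixpoint Hyperproperties on Finite Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which temporal comparisons between traces allow a fixpoint hyperproperty to be monitored in time linear in the number of traces. We define a decidable property, *tameness*, of quantifier-free formulas with any number of trace variables. Every parameter-free Fixpoint Hyper²LTL$_{fp}$ specification built from tame rules and tame existential queries has a monitor that processes $m$ traces of length $\ell$ in total time $m\cdot\ell^{O(1)}$. If a formula is not tame, then some Boolean combination of single-trace tests and renamed copies of it is as hard as Orthogonal Vectors, triangle detection or hyperclique detection. For two traces, the formula or its negation already needs essentially quadratic time under the Strong Exponential Time Hypothesis. Behind this lies an unconditional gap: for a tame formula all such combinations are unions of polynomially many acyclic equality joins, and otherwise one of them needs exponentially many. Finally, we classify every individual quantifier-free formula by the cost of *counting* its satisfying tuples. Under standard fine-grained hypotheses, we decide whether the count can be computed in time $m\cdot\ell^{O(1)}$, and whether it can be maintained in time $\ell^{O(1)}$ per insertion or deletion.

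## 1 Introduction

A hyperproperty [10] constrains how the executions of a system relate to each other. HyperLTL [9] expresses such constraints by quantifying over traces. Hyper²LTL [4] also quantifies over sets of traces, which makes properties such as common knowledge expressible. In its fixpoint fragment, sets are generated by rules: whenever $k$ traces from given sets satisfy a temporal step formula, one of them is added to a set. On general structures, even this fragment is highly undecidable [16]. A sequential monitor [5], however, only evaluates the formula on the finite log observed so far. With this application in mind, Finkbeiner, Frenkel and Rohde [14] proved that the fragment has P-complete data complexity on tree-shaped models.

Membership in P does not say whether a monitor can keep up with its input. Evaluating a rule on all tuples from a log of $m$ traces takes $m^k$ steps, so each trace costs more than the previous one. One would like an amortized cost per trace that is independent of $m$ and polynomial in the trace length $\ell$. Common knowledge allows this, because indistinguishability is equality of observations and can be looked up in a dictionary. For the equally short formula $\Box\neg(a_\pi\wedge a_{\pi'})$, finding one satisfying pair is the Orthogonal Vectors problem. P-completeness does not separate the two cases. In fact, the P-hard formula of [14] lies on the easy side.

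In this work, we locate the boundary for arbitrary LTL comparisons between any number of traces. We call a quantifier-free formula a *template*. A rule may use any Boolean combination of renamed copies of one template and single-trace tests. Fixpoints have no trace parameters and are followed by a Boolean combination of existential queries. We show that either a template reduces to polynomially many patterns of equality tests arranged along a tree, or it encodes a standard hard problem. Which case holds is decidable. For counting the tuples that satisfy a formula, we need no copies or Boolean combinations and classify each formula on its own. Table 1 lists the results.

| Problem | Condition | Result |
|---|---|---|
| Cover by tree joins (Thm. 10) | tame | $\ell^{O(1)}$ joins suffice |
| | not tame | some combination needs $2^{\Omega(\ell)}$ joins |
| Monitoring and model checking (Thm. 11) | tame | total time $m\cdot\ell^{O(1)}$ |
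| | not tame | impossible for some specification, assuming (H) |
| Two traces (Thm. 16) | not tame | $\psi$ or $\neg\psi$ is not in time $m^{2-\varepsilon}\ell^{O(1)}$, assuming SETH |
| Counting (Thm. 19) | class I | time $\ell^{O(1)}$ per update |
| | class II | time $m\cdot\ell^{O(1)}$, but not $\ell^{O(1)}$ per update, assuming OMv |
| | class III | not in time $m\cdot\ell^{O(1)}$, assuming (H) |

**Table 1.** Complexity for a fixed formula and $m$ traces of length $\ell$. All conditions are decidable. The hypotheses are stated in Section 2.

The proofs use the syntactic monoid of the template. Each idempotent determines a $k$-ary relation on words, its *loop relation*. Two local obstructions decide whether these relations are acyclic equality joins. In their absence, a factorization argument lifts the joins to the whole formula. For counting, hard parts of a formula can cancel, and we use the syntactic algebra to find those that survive.

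**Related Work.** Bonakdarpour and Finkbeiner [6] determined the complexity classes of HyperLTL model checking on trees and acyclic graphs, and [14] did so for Hyper²LTL. Existing monitors save comparisons by exploiting symmetry and transitivity [15], or monotonicity and cached results [5]. We know of no earlier criterion for when linear time in the number of traces is possible.

For explicitly stored relations, the corresponding boundary is acyclicity [7, 19, 28], and under updates it is the hierarchical property [3]. We use these results as black boxes. In our setting the relation is given by a temporal formula, and the join structure has to be discovered. Abo Khamis et al. [1] reduce interval intersection joins to unions of equality joins in a similar spirit.

Tesson and Thérien [26] classified the communication complexity of regular languages algebraically, for two players who hold alternating positions of one word. Our embedding of Orthogonal Vectors follows their use of idempotents. For two traces, our covers are the covers by blocky matrices known from communication with equality oracles [22]. Other borrowed techniques are credited where they are used.

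## 2 Preliminaries

**Logs.** Let $\Sigma=2^{AP}$. As in [14], a finite trace is represented by repeating its last letter. A trace $t\in\Sigma^\omega$ has *length at most* $\ell$ if $t[i]=t[\ell]$ for all $i\ge\ell$, and we then identify it with the word $t[0]\cdots t[\ell]$. A *log* is a finite set of such traces with a common first letter. The traces of a tree-shaped Kripke structure form a log, and every nonempty log arises in this way, with one branch per trace. We write $m$ for the number of branches and $\ell\ge2$ for a bound on their length. Running times refer to the word RAM, and constants may depend on the formula.

**Specifications.** Quantifier-free formulas are LTL formulas over atoms $a_\pi$, evaluated synchronously on the traces assigned to the variables. A *specification* is a sentence

$$(X_1,\curlyvee,\varphi_1)\dots(X_r,\curlyvee,\varphi_r).\ \theta .$$

Each $\varphi_j$ is a conjunction of *rules*

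$$\forall\pi_1\in Y_1\dots\forall\pi_k\in Y_k.\ \chi\rightarrow\pi_i\triangleright X_j ,$$

where $Y_1,\dots,Y_k\in\{\mathfrak G,X_1,\dots,X_j\}$, the variable $\mathfrak G$ denotes the log, and $\triangleright$ denotes membership. The formula $\theta$ is a Boolean combination of *queries* $\exists\pi_1\in Y_1\dots\exists\pi_k\in Y_k.\,\chi$ over $\mathfrak G,X_1,\dots,X_r$. The formulas $\chi$ are quantifier-free, mention only $\pi_1,\dots,\pi_k$, and are called *bodies*.

The set $X_j$ is the least set closed under its rules. Since all sets occur positively, $(X_1,\dots,X_r)$ is also the least simultaneous solution. Up to prenexing, specifications are Fixpoint Hyper²LTL$_{fp}$ sentences. They include the common-knowledge example and the P-hard formula of [14].

**Templates.** A *template* is a quantifier-free formula $\psi(\pi_1,\dots,\pi_k)$. A *copy* of $\psi$ is obtained by renaming its atomic propositions. A *$\psi$-body* is a Boolean combination of copies of $\psi$ and formulas that mention only one trace variable. A specification is *over* a set $\Psi$ of templates if each of its bodies is a $\psi$-body for some $\psi\in\Psi$.

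**Hypotheses.** In the Orthogonal Vectors problem (OV), we are given two sets of at most $m$ vectors in $\{0,1\}^d$. We ask for a vector from each set such that the two have no common $1$. For $r\ge3$, the problem $\mathrm{Clique}_r$ asks whether an $(r-1)$-uniform hypergraph with $m$ edges has $r$ vertices all of whose $(r-1)$-subsets are edges. Thus $\mathrm{Clique}_3$ is triangle detection.

> **(H)** OV cannot be solved in time $m\cdot d^{O(1)}$, and no $\mathrm{Clique}_r$ can be solved in time $m\cdot(\log m)^{O(1)}$.

The Strong Exponential Time Hypothesis (SETH) excludes even time $m^{2-\varepsilon}d^{O(1)}$ for OV [27]. The second half of (H) follows from the Triangle and Hyperclique Hypotheses [19]. The OMv conjecture [18] states that an $n\times n$ Boolean matrix cannot be multiplied with $n$ vectors, given online, in total time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$.

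**Join Queries.** A family $F$ of nonempty subsets of $[k]=\{1,\dots,k\}$ defines a join query $q_F$. It has a variable $y_S$ for each $S\in F$ and $k$ atoms with distinct relation symbols. The $i$-th atom contains the variables $y_S$ with $i\in S$.

We call $F$ *acyclic* if there is a tree on $[k]$ in which every member of $F$ is connected. This is the usual acyclicity of $q_F$ [2]. We call $F$ *hierarchical* if any two members are nested or disjoint. A hierarchical family is acyclic, since one can span its members by trees in order of increasing size.

**Fact 1.**

1. *If $F$ is acyclic, the answers to $q_F$ can be counted in linear time. Otherwise, some $\mathrm{Clique}_r$ reduces in linear time to deciding whether $q_F$ has an answer* ([7, 28]; see [19, Thms. 3.6–3.8]).
2. *If $F$ is hierarchical, the number of answers can be maintained in constant time per insertion or deletion of a tuple. Otherwise, assuming OMv, the existence of an answer cannot be maintained in time $O(n^{1-\varepsilon})$ per update, for any $\varepsilon>0$ and domain size $n$* [3].

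**Problem Statement.** We study three problems, each for a fixed formula.

- **MC**$[\varphi,\text{Tree}]$: decide whether a tree-shaped structure satisfies $\varphi$.
- **Monitor**$[\varphi]$: read the traces of a log one at a time, and report after each whether the current log satisfies $\varphi$.
- **Count**$[\psi]$: given subsets $A_1,\dots,A_k$ of a log, count the tuples in $A_1\times\dots\times A_k$ that satisfy $\psi$. In the dynamic version, $\ell$ is known, the sets start empty, and an *update* inserts or deletes one trace in one set.

A monitor solves the model checking problem within the same total time.

## 3 Tame Templates

Fix a template $\psi(\pi_1,\dots,\pi_k)$. We identify a word over $\Sigma^k$ with a $k$-tuple of words of equal length, and say that *player* $i$ holds the $i$-th component. A letter is *diagonal* if all its components agree. Let $L_\psi$ consist of the words that begin with a diagonal letter and satisfy $\psi$ when their last letter is repeated forever.

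Let $h:(\Sigma^k)^*\to M$ be the syntactic morphism of $L_\psi$. Thus $h(w)=h(w')$ iff $pwq\in L_\psi\Leftrightarrow pw'q\in L_\psi$ for all words $p,q$. The monoid $M$ is finite and computable. It is aperiodic, because an LTL formula cannot distinguish $n$ from $n+1$ repetitions of a factor when $n$ is large [12].

Write $s\le t$ if $s\in MtM$, and $s\approx t$ if $s\le t\le s$. We use three standard properties of finite aperiodic monoids [21].

- **(M1)** If $e$ is idempotent, a product of elements of $eMe$ equals $e$ only if every factor equals $e$.
- **(M2)** If $s=gxg'$ and $s\approx g\approx g'$, then $sM=gM$ and $Ms=Mg'$.
- **(M3)** If $sM=s'M$ and $Ms=Ms'$, then $s=s'$.

The *loop relation* of an idempotent $e\in M$ is

$$D_e=\{w\mid e\,h(w)\,e=e\}.$$

Its words of length $n$ form a $k$-ary relation on $\Sigma^n$, which we call a *slice* of $D_e$.

**Definition 2.** Let $R\subseteq U^k$. For tuples $u,v$, let $\Delta(u,v)=\{i\mid u_i\ne v_i\}$. A *mixture* of $u$ and $v$ takes each component from $u$ or from $v$.

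- A *move* of $R$ is a pair of distinct tuples $u,v\in R$ such that no other mixture of them is in $R$. Its *support* is $\Delta(u,v)$.
- If $\Delta(u,v)$ and $\Delta(u,v')$ are disjoint, let $u[v,v']$ be the tuple obtained from $u$ by making both changes. A *corner* consists of two moves $(u,v)$ and $(u,v')$ with disjoint supports such that $u[v,v']\notin R$.

The moves and corners of $D_e$ are those of its slices.

**Definition 3.** For a set $E$ of idempotents, let $F(E)$ be the family of supports of moves of the relations $D_e$ with $e\in E$. We call $E$ *acyclic* (resp. *hierarchical*) if none of these relations has a corner and $F(E)$ is acyclic (resp. hierarchical). The template $\psi$ is *tame* if the set of all idempotents of $M$ is acyclic.

**Observation 4.** *The family $F(E)$ is computable and the existence of a corner is decidable. In particular, tameness is decidable.*

Indeed, once the supports are fixed, a finite automaton can read $u,v,v'$ in parallel, check where they differ, and test the finitely many relevant tuples for membership in $D_e$. It remains to test this automaton for emptiness.

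**Example 5.** In both cases below, let $e$ be the image of the letter whose components are all $\emptyset$. For $\Box\neg(a_{\pi_1}\wedge a_{\pi_2})$, the letters $(\emptyset,\emptyset)$, $(\{a\},\emptyset)$ and $(\emptyset,\{a\})$ form a corner of $D_e$. Next, let

$$\alpha=\Box(a_{\pi_1}\leftrightarrow a_{\pi_2}),\quad \beta=\Box(b_{\pi_2}\leftrightarrow b_{\pi_3}),\quad \gamma=\Box(c_{\pi_3}\leftrightarrow c_{\pi_1}).$$

For $\alpha\wedge\beta\wedge\gamma$, the relation $D_e$ has moves with supports $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Neither template is tame. Tame templates appear in Example 15.

**Definition 6.** Let $T$ be a tree on $[k]$. A *$T$-join* is a relation of the form

$$\{u\mid u_i\in P_i\text{ for all }i,\ \ \kappa_{ij}(u_i)=\kappa_{ji}(u_j)\text{ for all edges }ij\text{ of }T\},$$

for sets $P_i$ and functions $\kappa_{ij}$ on $P_i$, whose values are called *keys*. A *tree join* is a $T$-join for some $T$. Joins on words of length $n$ are *explicit* if membership in $P_i$ and the keys, as strings, can be computed in time $O(n)$.

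The first lemma shows that corners and disconnected supports are the only obstructions to being a $T$-join. Its last step is the gluing argument familiar from acyclic join dependencies [2].

**Lemma 7.** *Let $R\subseteq U^k$ have no corner, and let all supports of its moves be connected in $T$. Then $R$ is a $T$-join whose sets $P_i$ are the projections of $R$. Moreover, for every edge $ij$:*

1. *a move changes the key of $ij$ only if its support contains both $i$ and $j$;*
2. *$u_i\in P_i$ and $u_j\in P_j$ have the same key iff they occur together in a tuple of $R$.*

*Proof.* Suppose that distinct $u,v\in R$ do not form a move. Then a third mixture $z\in R$ splits $\Delta(u,v)$ into the smaller sets $\Delta(u,z)$ and $\Delta(z,v)$. By induction, any $u,v\in R$ are connected by a sequence of moves whose supports lie in $\Delta(u,v)$.

Next we prove an exchange property: if $u,v,v'\in R$ and $\Delta(u,v)\cap\Delta(u,v')=\emptyset$, then $u[v,v']\in R$. We use induction on $|\Delta(u,v)|+|\Delta(u,v')|$. The claim is trivial if one of the sets is empty. If both pairs are moves, it holds because $R$ has no corner. Otherwise, by symmetry, $u$ and $v$ have a third mixture $z\in R$. The induction hypothesis gives $z'=u[z,v']\in R$, and then $z[v,z']\in R$. This last tuple is $u[v,v']$.

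Now fix an edge $ij$. Removing it splits $T$ into sides $I\ni i$ and $J\ni j$. View $R$ as a bipartite graph between $I$-parts and $J$-parts. By the exchange property, every connected component is complete bipartite. Let the key of $u\in R$ be its component.

A support that does not contain both $i$ and $j$ lies within one side, since it is connected. The corresponding move preserves the key, which gives (1). Tuples that agree at $i$ are connected by moves that avoid $i$, so the key is a function $\kappa_{ij}$ of $u_i$. Likewise it is a function $\kappa_{ji}$ of $u_j$. If $v,v'\in R$ have the same key, then the tuple equal to $v$ on $I$ and to $v'$ on $J$ is in $R$. This gives (2).

Clearly $R$ is contained in the join defined by these keys. Conversely, let $u$ be in the join. We show that, for growing connected sets $C\subseteq[k]$, some $v\in R$ agrees with $u$ on $C$. For a singleton this holds by the choice of the $P_i$. Let $j\notin C$ be adjacent to $i\in C$, and take $v'\in R$ with $v'_j=u_j$. Then $v$ and $v'$ have the same key at $ij$. Combining $v$ on $I\supseteq C$ with $v'$ on $J$ gives a tuple of $R$ that agrees with $u$ on $C\cup\{j\}$. For $C=[k]$ we obtain $u\in R$. ∎

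A *quotient* of $D_e$ is a language $\{w\mid pwq\in D_e\}$ for fixed words $p,q$. An *$E$-product* is a concatenation of single letters and slices of quotients of relations $D_e$ with $e\in E$. The number of factors and the words $p,q$ are constants, while the lengths of the slices may vary with $\ell$.

**Lemma 8.** *If $E$ is acyclic, as witnessed by a tree $T$, then every $E$-product is an explicit $T$-join.*

*Proof.* By Lemma 7, each slice of $D_e$ is a $T$-join. To see that it is explicit, note that all projections of $D_e$ are accepted by fixed finite automata. Given the word of one player, we can find in linear time the lexicographically least compatible word of another player, if one exists. A backward pass marks the states from which acceptance is possible, and a forward pass chooses letters greedily. The backward pass also decides membership in $P_i$.

For an edge $ij$ with $i<j$, name each key by the least word of player $i$ that has this key. By Lemma 7(2), player $j$ obtains the name as the least word compatible with $u_j$. Player $i$ first computes some compatible $u_j$ and then does the same.

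Quotients are handled by attaching the components of $p$ and $q$. A letter is a $T$-join with constant keys. In a concatenation the factor lengths are fixed, so each player splits its word, tests the parts, and concatenates their keys. ∎

The next lemma expresses the whole template through loop relations. It adapts the induction in Schützenberger's characterization of star-free languages [24].

**Lemma 9.** *For every $s\in M$, the language $h^{-1}(s)$ is a finite union of concatenations of letters and quotients of loop relations.*

*Proof.* We use downward induction along $\le$. For $s=1$ we have $h^{-1}(1)=D_1$.

Let $s\ne1$ and $h(w)=s$. Call a word *high* if its image is strictly above $s$. The empty word is high by (M1). Every factor of $w$ is either high or has an image $\approx s$. For a high word $x$, the induction hypothesis applies to $[x]=h^{-1}(h(x))$.

Write $w=xaw'$, where $a$ is a letter and $xa$ is the shortest prefix that is not high. If $w'$ is high, then $w\in[x]\,a\,[w']\subseteq h^{-1}(s)$. Otherwise write $w'=ybz$, where $b$ is a letter and $bz$ is the shortest suffix that is not high. Put $g=h(xa)$ and $g'=h(bz)$, so that $g\approx g'\approx s$. Then

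$$w\in[x]\,a\,C\,b\,[z]\subseteq h^{-1}(s),\qquad\text{where }C=\{y'\mid g\,h(y')\,g'=s\}.$$

Only finitely many such expressions exist, so it remains to show that $C$ is a quotient of a loop relation.

By (M2), $g=st$ for some $t\in M$. Hence $s=s\cdot t\,h(y)\,g'$. Let $e$ be the idempotent power of $t\,h(y)\,g'$. Then $s=se\le e\le g'$, so $e\approx s$. Write $e=\lambda s\mu$ with $\lambda,\mu\in M$. We claim that

$$g\,h(y')\,g'=s\iff e\,\lambda g\,h(y')\,g'\mu\,e=e .$$

The forward direction is immediate. Conversely, put $s'=g\,h(y')\,g'$. The right-hand side gives $e\le s'\le g$, so $s'\approx g\approx g'$. By (M2), $s'M=gM=sM$ and $Ms'=Mg'=Ms$. By (M3), $s'=s$.

Thus $C=\{y'\mid py'q\in D_e\}$ for any words $p,q$ with $h(p)=\lambda g$ and $h(q)=g'\mu$. ∎

## 4 The Complexity of MC[φ, Tree] and Monitor[φ]

A *cover* of a body $\chi$ at length $\ell$ is a family of tree joins whose union is the set of words of length $\ell+1$ in $L_\chi$. Different joins may use different trees.

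**Theorem 10.** *Let $\psi$ be a template.*

1. *If $\psi$ is tame, every $\psi$-body has a cover by $\ell^{O(1)}$ explicit tree joins.*
2. *Otherwise, there is a $\psi$-body all of whose covers have size $2^{\Omega(\ell)}$.*

**Theorem 11.** *Let $\Psi$ be a set of templates.*

1. *If all templates in $\Psi$ are tame, every specification over $\Psi$ has a deterministic monitor with total time $m\cdot\ell^{O(1)}$.*
2. *Otherwise, there is a specification $\varphi$ over $\Psi$ such that, assuming (H),* MC$[\varphi,\text{Tree}]$ *cannot be solved in time $m\cdot\ell^{O(1)}$.*

We prove the upper bounds first.

*Proof of Theorem 10(1).* Let $T$ witness tameness. Both $L_\psi$ and its complement are unions of languages $h^{-1}(s)$. Apply Lemma 9, and distribute the length $\ell+1$ over the factors in all $\ell^{O(1)}$ ways. By Lemma 8, both languages become unions of polynomially many explicit $T$-joins. The same holds for copies of $\psi$, since each player can undo the renaming letter by letter.

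A single-trace formula defines an explicit $T$-join with constant keys. Agreement of the first letters is also an explicit $T$-join. Finally, explicit $T$-joins are closed under intersection: intersect the sets $P_i$ and pair the keys. Writing the body in disjunctive normal form completes the proof. ∎

We turn covers into monitors by grounding the rules to propositional Horn clauses, as in linear-time algorithms for monadic Datalog [17].

**Lemma 12.** *Given covers by at most $s$ explicit tree joins for all bodies of a specification, the specification can be monitored in total time $O(ms\ell)$.*

*Proof.* We use a propositional variable $[t\in Y]$ for each trace $t$ and set variable $Y$. When $t$ arrives, we add the fact $[t\in\mathfrak G]$ and the following clauses.

Consider a rule for $X$ and a $T$-join $B$ in the cover of its body. Root $T$ at the player whose trace the rule adds to $X$. For each non-root player $i$ with $t\in P_i$, let $i'$ be its parent and add

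$$[t\in Y_i]\ \wedge\bigwedge_{j\text{ child of }i}[B,j,\kappa_{ij}(t)]\ \longrightarrow\ [B,i,\kappa_{ii'}(t)].$$

The auxiliary variables $[B,i,\kappa]$ are private to the rule. If $i$ is the root and $t\in P_i$, add the same clause with head $[t\in X]$. A query is treated like a rule, with an arbitrary root and one fresh variable as its head.

By induction from the leaves of $T$, the variable $[B,i,\kappa]$ is derivable iff the subtree of $i$ can be assigned traces such that

- the trace of each player $j$ is derivably in $Y_j$,
- all conditions of $B$ inside the subtree hold, and
- the key of $i$ towards its parent is $\kappa$.

The root clauses therefore perform exactly the rule applications whose tuples lie in $B$. As the joins cover the bodies, the least model describes the sets $X_1,\dots,X_r$ and the truth values of the queries. These determine $\theta$.

Each trace contributes $O(s)$ clauses of constant size. Each clause is produced in time $O(\ell)$, using tries to look up keys. We run unit propagation with a counter of unsatisfied premises for each clause [13], and resume it after each arrival. Variables never become false again, so propagation takes total time linear in the number of clauses. ∎

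*Proof of Theorem 11(1).* Combine Theorem 10(1) with Lemma 12. If $\ell$ is not known in advance, double the current bound until the new trace fits, and rebuild. The rebuilding costs form a geometric sum. ∎

### 4.1 Lower Bound

Let $E$ be a set of idempotents. If $D_e$ contains only the empty word, it has no moves, and we discard $e$. Every remaining $e$ is the image of a nonempty word $\bar e$, which we fix. By (M1),

$$\bar e\,w_1\,\bar e\cdots w_n\,\bar e\in D_e\iff w_1,\dots,w_n\in D_e. \tag{1}$$

An *entry* of a player consists of one word over $\Sigma$ for each $e\in E$. A choice of one entry per player is a *solution* if, for each $e$, the $k$ words for $e$ form an element of $D_e$.

**Lemma 13.** *For each $d$, there are injective encodings by entries of length $O(d)$, computable in time $O(d)$, with the following properties.*

1. *Suppose that some $D_e$ with $e\in E$ has a corner with supports $S,S'$. Each player in $S\cup S'$ encodes vectors from $\{0,1\}^d$, and the others have one entry each. A choice is a solution iff the players in $S$ encode the same vector $x$, those in $S'$ encode the same vector $x'$, and $x,x'$ are orthogonal.*
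2. *Player $i$ encodes tuples of values $y_S\in\{0,1\}^d$, one for each $S\in F(E)$ containing $i$. A choice is a solution iff the players agree on every $y_S$.*

*In each case, all words for $e$ have the same length and begin with the player's component of $\bar e$.*

*Proof.* We describe a list of blocks for each $e$ and combine the blocks as in (1). An empty list yields $\bar e$. A choice is then a solution iff every block belongs to its loop relation.

(1) Let the corner be $(u,v),(u,v')$. We use three blocks for each coordinate of the vectors.

- A player $i\in S$ writes $v_i,v_i,u_i$ if its bit is $1$.
- A player $i\in S'$ writes $v'_i,u_i,v'_i$ if its bit is $1$.
- In all other cases, player $i$ writes $u_i,u_i,u_i$.

The second block is a mixture of $u$ and $v$. As $(u,v)$ is a move, this block is in $D_e$ iff the players in $S$ have the same bit. The third block does the same for $S'$. Given both agreements, the first block is $u$, $v$, $v'$ or $u[v,v']$. The last of these is the only one outside $D_e$, and it occurs exactly when both bits are $1$.

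(2) For each $S\in F(E)$, fix a move $(u,v)$ with support $S$ in some $D_e$. Add $d$ blocks to the list for $e$. In the $j$-th block, a player $i\in S$ writes $u_i$ or $v_i$ according to the $j$-th bit of $y_S$. The other players write $u_i$. The block is in $D_e$ iff all players in $S$ have the same bit.

The encodings are injective because the two tuples of a move differ at every member of its support. ∎

**Lemma 14.** *There is a $\psi$-body $\chi$ and a linear-time translation of the entries of Lemma 13 into traces with a common first letter, such that a tuple of these traces satisfies $\chi$ iff its $i$-th trace comes from player $i$, for all $i$, and the entries form a solution.*

*Proof.* Any two distinct elements of $M$ are separated by a context. Hence $w\in D_e$ is a Boolean combination of finitely many tests $pwq\in L_\psi$. For our entries, the first letter of $pwq$ is that of $p\bar e$. If this letter is not diagonal, the test always fails, and we replace it by *false*.

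Give each remaining test, for each $e$, its own copy of the atomic propositions. On this copy, the trace of player $i$ carries $p_i\,w_i\,q_i$ with the last letter repeated, where $w_i$ is the player's word for $e$. The corresponding copy of $\psi$ evaluates the test. In addition, a fresh proposition $\mathit{role}^i$ holds on the traces of player $i$ from position $1$ onwards.

Let $\chi$ be the conjunction of the Boolean combinations for all $e\in E$ and of $\bigwedge_i\bigcirc \mathit{role}^i_{\pi_i}$. ∎

For the next two proofs, let $\psi$ be a template that is not tame, let $E$ be the set of all idempotents, and let $\chi$ be the body from Lemma 14.

*Proof of Theorem 11(2).* Take $\varphi=\exists\pi_1\in\mathfrak G\dots\exists\pi_k\in\mathfrak G.\,\chi$.

If there is a corner, Lemma 13(1) turns an OV instance into a tree with $O(m)$ branches of length $O(d)$. The tree satisfies $\varphi$ iff there is an orthogonal pair.

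Otherwise $F(E)$ is not acyclic. Given a database with $m$ tuples, rename its values to strings of $O(\log m)$ bits. Lemma 13(2) yields a tree with $O(m)$ branches of length $O(\log m)$ that satisfies $\varphi$ iff $q_{F(E)}$ has an answer. By Fact 1(1), this solves some $\mathrm{Clique}_r$.

In both cases, time $m\cdot\ell^{O(1)}$ contradicts (H). ∎

*Proof of Theorem 10(2).* For large $\ell$, choose $d=\Theta(\ell)$ so that the encoded traces have length at most $\ell$. Let $B$ be a $T$-join in a cover of $\chi$.

Suppose first that there is a corner. Consider the tuples in which all players of $S$ encode $x$ and all players of $S'$ encode $x'$. Each condition of $B$ restricts $x$, restricts $x'$, or equates a function of $x$ with a function of $x'$. So the pairs covered by $B$ form rectangles $U_j\times V_j$, with the $U_j$ pairwise disjoint and the $V_j$ pairwise disjoint.

All covered pairs are orthogonal. No coordinate is therefore used both in $U_j$ and in $V_j$, which gives $|U_j||V_j|\le2^d$. By Cauchy–Schwarz,

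$$\sum_j|U_j||V_j|\ \le\ 2^{d/2}\sum_j\sqrt{|U_j||V_j|}\ \le\ 2^{3d/2}.$$

There are $3^d$ orthogonal pairs, so the cover has at least $(3/\sqrt8)^d$ members.

Suppose now that $F(E)$ is not acyclic. Every assignment to the variables $y_S$ yields a tuple that satisfies $\chi$. Some $S\in F(E)$ is disconnected in $T$, so some player $j\notin S$ separates two members of $S$.

Assume that $B$ contains the tuples of two assignments that differ only in $y_S$. These tuples agree at $j$. Use the first tuple on one component of $T-j$ that meets $S$, and the second tuple elsewhere. The result lies in $B$, although its players disagree on $y_S$. This is impossible. Hence $B$ covers at most a $2^{-d}$ fraction of the assignments, and the cover has at least $2^d$ members. ∎

**Example 15.** If $\psi$ and $\neg\psi$ have polynomial covers over a common tree, then so does every $\psi$-body, and $\psi$ is tame by Theorem 10(2). This applies to equality of observations, lexicographic order, and the requirement that outputs agree until inputs differ. In each case we use one join for the pairs with no relevant difference. We use one more for each position and pair of letters at which the first difference may occur, with the preceding prefix as the key. Boolean combinations of these comparisons along the edges of one tree are tame as well.

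In the P-hard formula of [14], the main rule compares three assignment traces with one clause trace. Its body is a union of three joins on a star, and the other bodies are single joins. By Lemma 12, this P-complete property can be monitored in total time $O(m\ell)$.

### 4.2 Two Traces

For two traces, copies are unnecessary and we can determine the exponent.

**Theorem 16.** *Let $\psi(\pi_1,\pi_2)$ be a template that is not tame. Then for $\chi=\psi$ or for $\chi=\neg\psi$, the specification*

$$\exists\pi_1\in\mathfrak G.\,\exists\pi_2\in\mathfrak G.\ \bigcirc \mathit{role}^1_{\pi_1}\wedge\bigcirc \mathit{role}^2_{\pi_2}\wedge\chi$$

*cannot be model checked on trees in time $m^{2-\varepsilon}\ell^{O(1)}$ for any $\varepsilon>0$, assuming SETH. Every specification with at most two trace variables per rule and query can be monitored in total time $O(m^2\ell)$.*

*Proof.* For the upper bound, evaluate each body on each pair in time $O(\ell)$, add a Horn clause for each satisfying pair, and propagate as in Lemma 12.

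Every family of nonempty subsets of $[2]$ is acyclic. So some $D_e$ has a corner $(u,v),(u,v')$ with supports $\{1\}$ and $\{2\}$. Let $z=e\,h(u[v,v'])\,e$, and choose $n\ge1$ such that $z^n$ is idempotent. Since $z\ne e$, (M1) gives $z^n\ne e$. Take a context $p,q$ that separates $e$ from $z^n$.

For $x,x'\in\{0,1\}^d$, let $w_j$ be $u$, $v$, $v'$ or $u[v,v']$ when $x_jx'_j$ is $00$, $10$, $01$ or $11$, respectively. Consider the word

$$p\ \bar e\,(w_1\bar e)^n\cdots(w_d\bar e)^n\ q .$$

Its first component depends only on $x$, and its second only on $x'$. The part between $p$ and $q$ has image $e$ if the vectors are orthogonal, and image $z^n$ otherwise. The word lies in $L_\psi$ in exactly one of these two cases. In particular, its fixed first letter is diagonal. Choosing the sign of $\chi$ accordingly reduces OV to the stated problem, with at most $2m$ traces of length $O(d)$. ∎

## 5 The Complexity of Count[ψ]

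We now classify each formula on its own. Tameness is not the right condition here. With $\alpha,\beta,\gamma$ from Example 5, consider the formula stating that all three hold or none does. It is not tame, for the same reason as $\alpha\wedge\beta\wedge\gamma$. However, reading truth values as numbers,

$$\alpha\beta\gamma+(1-\alpha)(1-\beta)(1-\gamma)=1-\alpha-\beta-\gamma+\alpha\beta+\beta\gamma+\gamma\alpha .$$

The triangle cancels, and every remaining term is a tree join. To detect such cancellations, we pass from the monoid to an algebra.

Let $f$ be the indicator function of $L_\psi$, extended linearly to rational linear combinations of words. The *syntactic algebra* $\Lambda$ [23] consists of these combinations, modulo those $x$ with $f(pxq)=0$ for all words $p,q$. Words with the same image in $M$ are equal in $\Lambda$. So $\Lambda$ is finite-dimensional, and $f$ is a linear form on it. We use words and elements of $M$ to denote their images in $\Lambda$.

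Let $N$ be the radical of $\Lambda$, and let $N^c=0$. By Wedderburn's principal theorem [20],

$$\Lambda=\Big(\bigoplus_j\Lambda_j\Big)\oplus N,$$

where the first summand is a unital subalgebra with simple factors $\Lambda_j$. The projections $\sigma_j:\Lambda\to\Lambda_j$ are algebra homomorphisms. Let $\nu$ be the projection onto $N$.

Say that an idempotent $e'$ is *below* $e$ if $e'\in eMe$. For each $j$, choose an idempotent $e_j\in M$ that is minimal in this order subject to $\eta_j:=\sigma_j(e_j)\ne0$. We write $[\cdot]$ for the truth value of a condition. The next lemma is the aperiodic case of the Clifford–Munn–Ponizovskiĭ theory [25]. We include its short proof.

**Lemma 17.** *For every word $w$, we have $\eta_j\,\sigma_j(w)\,\eta_j=[w\in D_{e_j}]\,\eta_j$.*

*Proof.* By (M1), the set $Z=e_jMe_j\setminus\{e_j\}$ is an ideal of $e_jMe_j$, possibly empty. We must show that $\sigma_j$ vanishes on $Z$.

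The idempotent power of any $z\in Z$ is strictly below $e_j$. By minimality, $\sigma_j(z)$ is nilpotent. The span of $\sigma_j(Z)$ is an ideal of the simple algebra $\eta_j\Lambda_j\eta_j$. Each element of this ideal has trace zero in the regular representation, while the identity $\eta_j$ has nonzero trace. The ideal is therefore proper, and hence zero. ∎

**Definition 18.** A sequence $j_0,\dots,j_r$ is *live* if

$$\eta_{j_0}\,\Lambda\,\eta_{j_1}\,\Lambda\cdots\Lambda\,\eta_{j_r}\ne0 .$$

We then also call the set $\{e_{j_0},\dots,e_{j_r}\}$ live. The formula $\psi$ is in *class I* if all live sets are hierarchical. It is in *class II* if all are acyclic but some is not hierarchical. Otherwise it is in *class III*.

**Theorem 19.** *The class of a quantifier-free formula $\psi$ is computable, and the following holds.*

1. *In class I,* Count$[\psi]$ *can be maintained in time $\ell^{O(1)}$ per update.*
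2. *In class II,* Count$[\psi]$ *can be solved in time $m\cdot\ell^{O(1)}$. Assuming OMv, it cannot be maintained in time $\ell^{O(1)}$ per update.*
3. *In class III, assuming (H),* Count$[\psi]$ *cannot be solved in time $m\cdot\ell^{O(1)}$.*

The proof rests on two lemmas. The first expresses $f$ through live sets.

**Lemma 20.** *On words of length $n$, the function $f$ is a linear combination of $O(n^c)$ indicator functions, each of an $E$-product for some live set $E$. The coefficients come from a fixed finite set.*

*Proof.* Write each letter of $w$ as $a=\sum_j\sigma_j(a)+\nu(a)$, and multiply out. Terms with at least $c$ factors from $N$ vanish. Hence $w$ is the sum of the elements

$$\sigma_{j_0}(w_0)\,\nu(a_1)\,\sigma_{j_1}(w_1)\cdots\nu(a_r)\,\sigma_{j_r}(w_r), \tag{2}$$

taken over all $r<c$, all factorizations $w=w_0a_1w_1\cdots a_rw_r$, and all index sequences. By simplicity, $\Lambda_j=\Lambda_j\eta_j\Lambda_j$. So (2) vanishes unless the sequence is live.

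The elements $\sigma_j(p)$, for words $p$, span $\Lambda_j$. Its identity can thus be written as finite sums $\sum_p x_p\,\eta_j\,\sigma_j(p)$ and $\sum_q\sigma_j(q)\,\eta_j\,y_q$, with $x_p,y_q\in\Lambda_j$. Multiplying by these on the left and right, Lemma 17 gives, for every word $v$,

$$\sigma_j(v)=\sum_{p,q}[pvq\in D_{e_j}]\ x_p\,\eta_j\,y_q .$$

Substitute this into (2), distinguish the possible letters $a_1,\dots,a_r$, and apply $f$. For each of the $O(n^c)$ choices of positions, we obtain a fixed linear combination of indicator functions of the required kind. ∎

The second lemma goes in the opposite direction. Isolating a hard term from a linear combination is a known principle in counting complexity [8, 11]. Here the isolation is done by inserting fixed words.

**Lemma 21.** *Let $j_0,\dots,j_r$ be live. There are finitely many rationals $\lambda_t$ and words $z_{t,i}$ such that, for all words $w_0,\dots,w_r$,*

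$$\prod_{i=0}^r[w_i\in D_{e_{j_i}}]=\sum_t\lambda_t\,f(z_{t,0}\,w_0\,z_{t,1}\cdots w_r\,z_{t,r+1}).$$

*Proof.* Consider nonzero products

$$\Pi=x_0\,\eta_{j_0}\,x_1\cdots\eta_{j_r}\,x_{r+1}\qquad\text{with }x_i\in N^{d_i},$$

where $N^0=\Lambda$. Such a product exists by liveness, and always $\sum_i d_i<c$. Choose one for which $\sum_i d_i$ is maximal.

By Lemma 17,

$$\eta_{j_i}w_i\eta_{j_i}=[w_i\in D_{e_{j_i}}]\,\eta_{j_i}+\eta_{j_i}n_i,\qquad\text{where }n_i=\nu(w_i)\,\eta_{j_i}\in N.$$

Replace each $\eta_{j_i}$ in $\Pi$ by this expression and multiply out. In a term that contains some $n_i$, we can absorb $n_i$ into $x_{i+1}$ and increase $d_{i+1}$. By maximality, the term is zero. Therefore

$$x_0\,(\eta_{j_0}w_0\eta_{j_0})\,x_1\cdots(\eta_{j_r}w_r\eta_{j_r})\,x_{r+1}=\prod_i[w_i\in D_{e_{j_i}}]\cdot\Pi .$$

Since $\Pi\ne0$ in $\Lambda$, there are words $p,q$ with $f(p\Pi q)\ne0$. Multiply both sides by $p$ and $q$, apply $f$, and divide by $f(p\Pi q)$. Expanding the fixed elements of $\Lambda$ into linear combinations of words gives the claim. ∎

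*Proof of Theorem 19.* **Computability.** The algebra $\Lambda$ is obtained from $M$ by linear algebra, and $N$ is the kernel of its trace form. By Lemma 17, $\eta_j\Lambda_j\eta_j$ is one-dimensional, so each $\Lambda_j$ is a full matrix algebra over $\mathbb Q$. A decomposition can thus be found by searching for systems of matrix units that span a complement of $N$. Subsequences of live sequences are live, so it suffices to test sequences without repetitions. Observation 4 then determines the class.

**Upper bounds.** By Lemma 20, it suffices to count the tuples of $A_1\times\dots\times A_k$ in each of $\ell^{O(1)}$ many $E$-products with $E$ live. In classes I and II, such a product is an explicit $T$-join by Lemma 8.

Represent each trace in $A_i\cap P_i$ by its keys and a private identifier, using tries to turn strings into integers. This gives an acyclic join query with one variable per edge of $T$ and one per player. All counts have $O(\ell)$ bits, so Fact 1(1) yields time $m\cdot\ell^{O(1)}$.

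In class I, let $S_{ij}$ be the least member of $F(E)\cup\{[k]\}$ that contains the edge $ij$. Every support that contains $i$ and $j$ contains $S_{ij}$. Two tuples of a loop relation that agree at some $l\in S_{ij}$ are connected by moves that avoid $l$. By Lemma 7(1), they have the same key at $ij$.

Thus every player in $S_{ij}$ can compute this key. In each factor of the product, it finds a compatible word of player $i$ as in Lemma 8 and takes the key of that word. We may therefore add the variable of $ij$ to all atoms in $S_{ij}$ without changing the count. The query is now hierarchical, and Fact 1(2) yields time $\ell^{O(1)}$ per update.

**Lower bounds.** Let $E$ be live, and discard idempotents as in Section 4.1. Apply Lemma 21 to a live sequence that lists each element of $E$ once. Consider sets of entries as in Lemma 13, one set per player.

For each $t$, insert the fixed words $z_{t,0},\dots,z_{t,r+1}$ around the words of each entry, each player using its own component. This maps each player's entries injectively to traces. The first letter of the resulting tuples is fixed. If it is not diagonal, the term for $t$ is zero. Otherwise we obtain an instance of Count$[\psi]$. Hence the number of solutions is a fixed linear combination of the answers to constantly many instances. Inserting or deleting an entry causes one update in each instance.

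In class III, choose a live set $E$ that is not acyclic. As in the proof of Theorem 11(2), time $m\cdot\ell^{O(1)}$ would contradict (H). In class II, choose a live set $E$ that is not hierarchical. It has no corner, so $F(E)$ is not hierarchical. By Lemma 13(2), update time $\ell^{O(1)}$ would maintain $q_{F(E)}$ over a domain of size $n$ in time $(\log n)^{O(1)}$ per update. By Fact 1(2), this contradicts OMv. ∎

## 6 Conclusion

We have classified LTL comparisons between traces by their cost on a finite log. For parameter-free fixpoint specifications, and assuming (H), a template keeps the amortized cost per trace polynomial in the trace length and independent of the size of the log exactly when it is tame. In that case, dictionaries and Horn propagation suffice. For counting, the same obstructions give a decidable trichotomy for individual formulas, once cancellation is taken into account.

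Three questions remain. First, we do not classify the decision problem for a single body without its negation. For instance, $\Diamond(a_{\pi_1}\wedge a_{\pi_2})$ is not tame, but it has a cover of linear size. Second, our results do not cover fixpoints with trace parameters or alternating trace quantifiers. Third, we have not optimized the exponent of $\ell$ or the cost of deciding tameness.
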